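# Characterizing bearing equivalence at all general-position configurations of leader-first-follower graphs with cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Formations over acyclic leader-first-follower (LFF) graphs are known to be bearing equivalent whenever no follower has collinear outgoing edges. We allow arbitrary cycles among the followers and determine the LFF graphs that are bearing equivalent for all positive edge weights and all configurations with no three collinear agents. In the plane, these are exactly the graphs completed by three marking rules. In dimension at least three, they are exactly the graphs with an acyclic spanning LFF subgraph and no directed cycle of length at least three. Both conditions can be tested in polynomial time. If all weights are instead fixed to one, we prove that the corresponding decision problem is $\forall\mathbb R$-complete in every fixed dimension $d\ge2$.

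## 1. Introduction

In bearing-based formation control, a target shape is specified by the directions between neighboring agents. The equilibria of the standard linear control law form the null space of the bearing Laplacian. For undirected graphs, bearing rigidity decides whether this space contains only translations and scalings of the target (Zhao and Zelazo, 2016). For directed graphs, a rigid formation can have additional equilibria (Zhao and Zelazo, 2015).

Sun, Zhao and Zelazo (2023) call a formation without additional equilibria *bearing equivalent*. Their Theorem 3 establishes this property for acyclic LFF graphs, and they leave the characterization of graphs with cycles open. Acyclic LFF structures also underlie the convergence results of Trinh et al. (2019) and Shi and Zelazo (2025). For directed distance constraints, generic properties have been studied by Hendrickx et al. (2007) and Theran et al. (2026).

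The LFF theorem is stronger than a generic statement, since it covers *every* target that satisfies an explicit non-collinearity condition. In this paper we find how far such a guarantee extends when cycles are allowed. We consider LFF graphs and configurations with no three collinear agents.

- Theorem 1 characterizes the graphs that are bearing equivalent at all such planar configurations for all positive weights. These graphs can contain long directed cycles.
- Theorem 2 gives the corresponding characterization for $d\ge3$. Its sufficiency part, Proposition 1, needs less non-collinearity and contains the LFF theorem.
- Theorem 3 shows that the same question for unit weights is $\forall\mathbb R$-complete, and hence coNP-hard. For unit weights, $d\ge3$ and exactly two outgoing edges per follower, Corollary 1 shows that acyclicity is necessary and sufficient.

Section 2 collects the rigidity and matroid tools, and Section 3 introduces strong bearing equivalence. Sections 4 and 5 treat the plane and higher dimensions. Section 6 treats unit weights and gives examples. Section 7 concludes the paper.

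## 2. Preliminaries

### 2.1 Notations

A configuration $p=(p_1,\dots,p_n)$ in $\mathbb R^d$, with $n\ge3$, is in *general position* if no three of its points lie on a line. We use this meaning in every dimension. For $p_i\ne p_j$, let $P_{ij}$ be the orthogonal projection onto $(p_i-p_j)^\perp$. A vector $x=(x_1,\dots,x_n)$ is *trivial* if $x_i=\lambda p_i+c$ for all $i$, for some $\lambda\in\mathbb R$ and $c\in\mathbb R^d$.

For $d=2$, the *bracket* $[ijk]=\det(p_i-p_j,p_i-p_k)$ is an irreducible quadratic polynomial. We write $[\tau]$ for the bracket of a triple $\tau$, and $q_\tau$ for a configuration that is generic subject to $[\tau]=0$.

### 2.2 Preliminaries on graph theory

Directed edges are called *arcs*. There are no loops or repeated arcs, but $i\to j$ and $j\to i$ may both occur. A directed cycle is *long* if it has at least three vertices. A strongly connected graph without long cycles is a *bidirected tree*, that is, a tree (possibly one vertex) with each edge directed both ways.

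**Definition 1.** In an *LFF graph*, vertex 1 has no outgoing arc, vertex 2 has only the outgoing arc $2\to1$, and every other vertex, called a *follower*, has at least two outgoing arcs. Cycles are allowed.

A *selection* $H$ consists of $2\to1$ and two outgoing arcs $i\to j$, $i\to k$ of each follower $i$. The triple $\tau_i(H)=\{i,j,k\}$ is the *apex triple* of $i$. Subgraphs of this kind also appear in the persistence criterion of Hendrickx et al. (2007).

### 2.3 Preliminaries on planar rigidity

In the plane, a pair $ij$ defines the row $r_{ij}(x)=\det(p_i-p_j,x_i-x_j)$. Rank and independence of edge sets refer to these rows, at a generic configuration unless another is named. Arcs are regarded as edges, and opposite arcs as parallel edges.

By Laman's theorem (Laman, 1970), a graph $K$ is independent if and only if each vertex set $W$ with $|W|\ge2$ spans at most $2|W|-3$ edges. In an independent graph, a set attaining this bound is *tight*. If the whole vertex set is tight, $K$ is a *Laman graph*. We use the following standard facts.

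- Two tight sets sharing at least two vertices have tight union and intersection.
- A pair $ab$ is *linked*, meaning that its row is spanned by $K$, exactly when it lies in a tight set. The smallest such set $W$ gives the unique circuit $K[W]+ab$ in $K+ab$.

For a Laman graph $K$, fix one edge, taken to be $12$ when present. Delete its row and the columns of its ends, and let $\Delta_K$ be the remaining determinant. This is the *pure condition* of White and Whiteley (1983). It has degree $2(|V(K)|-2)$.

A triple $\{a,b,c\}$ is a *hinge triple* of an independent graph $K$ if there are three tight sets, called *bodies*, with pairwise intersections $\{a\},\{b\},\{c\}$. Their union is tight. If a tight set $W$ contains $\tau$, intersecting the bodies with $W$ shows that $\tau$ is a hinge triple of $K$ exactly when it is one of $K[W]$.

**Lemma 1** (Jackson and Jordán, 2009). *A Laman graph $K$ is dependent at $q_\tau$, equivalently $[\tau]$ divides $\Delta_K$, if and only if $\tau$ is a hinge triple of $K$.*

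We say that an edge set *drops* at $q_\tau$ if its rank there is below its generic rank.

**Lemma 2.**

(a) *An independent graph drops at $q_\tau$ if and only if $\tau$ is one of its hinge triples.*

(b) *If an edge set $E$ drops at $q_\tau$, it drops by exactly one. It spans the three pairs in $\tau$, both generically and at $q_\tau$. No circuit of $E$ contains all three vertices of $\tau$.*

*Proof.* (a) For a hinge triple, apply Lemma 1 to the union of the bodies. Suppose $\tau$ is not a hinge triple. While $\tau$ lies in no tight set, add a new vertex adjacent to its three vertices. This preserves independence and decreases $2|V|-3-|E|$, so the process stops. It does not make $\tau$ a hinge triple, because the new vertex would have degree at most two in a body and could be deleted from it. Now extend to a Laman graph. Since $\tau$ already lies in a tight set, it is still not a hinge triple, and Lemma 1 applies.

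(b) By (a), $\tau=\{a,b,c\}$ is a hinge triple of every basis $K$ of $E$. Each body is placed generically by $q_\tau$, which gives the spanning statement. Deleting an edge of the smallest tight set containing $a,b$ unlinks $ab$. By (a), the remaining edges are independent at $q_\tau$, so the drop is one.

Suppose a circuit $C$ contains $a,b,c$. For each $e\in C$, the Laman graph $C-e$ extends to a basis of $E$, so it has $\tau$ as a hinge triple. Its smallest tight set $X_e$ containing $a,b$ therefore omits $c$. Fix $e$ and take an edge $f$ of $(C-e)[X_e]$. Then $C[X_e\cup X_f]$ is a proper subset of $C$, and so is independent. Yet adding $ab$ to it creates one circuit containing $f$ and another avoiding $f$, which is impossible. ∎

A graph is *decomposable* if it is a single edge, or the union of three decomposable graphs whose vertex sets have three distinct singletons as pairwise intersections (cf. Fudos and Hoffmann, 1997). *Completion* is the repeated addition of the sixth edge on four vertices that span five edges.

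Parts (a) and (b) of the next lemma are essentially known. See Balogh, Bollobás and Morris (2012) for the merging argument and Dubin and Peled (2026) for the bracket factorization.

**Lemma 3.** *Let $K$ be a Laman graph.*

(a) *$K$ is decomposable if and only if its completion is a complete graph.*

(b) *If $K$ is decomposable, each tight set $W$ induces a decomposable graph and contains exactly $|W|-2$ hinge triples. Moreover, $\Delta_K$ is a nonzero constant times the product of the brackets of the hinge triples.*

(c) *Let $K$ be decomposable. Suppose each vertex $i$ of a set $S$ owns two edges $ij,ik$, where $\{i,j,k\}$ is a hinge triple, and no edge has two owners. Then $S$ can be ordered so that each pair $jk$ is linked by the unowned edges together with the edges of earlier owners.*

*Proof.* (a) Completion merges cliques that share two vertices, and this gives the forward implication by induction. Conversely, start with single edges and merge three parts as in the definition for as long as possible. By independence, two parts share at most one vertex. At the end, replace each part by a clique. Every triangle of the resulting graph lies in one of these cliques, so the graph is closed under completion. It is complete only if there is a single part.

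(b) Intersect $W$ with the three parts of $K$. If exactly two intersections have at least two vertices, $W$ spans at most $2(|W|+1)-6$ edges and is not tight. If all three do, it spans at most $2(|W|+3)-9$ edges. Equality then requires three tight intersections and all three shared vertices. Otherwise $W$ lies in one part. Induction shows that $K[W]$ is decomposable.

A decomposition on $m$ vertices exhibits $m-2$ distinct hinge triples. By Lemma 1 their brackets divide the pure condition, and they exhaust its degree. Hence there are no other factors or hinge triples.

(c) By (b), every hinge triple lies in one of the three parts or consists of the three shared vertices. If the shared triple has no owner, concatenate the orders given by induction. Otherwise it has exactly one owner $i$. List the owners in the part opposite $i$, then $i$, then the owners in the other two parts. In those two parts, treat the edges of $i$ as unowned. ∎

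A polynomial *crosses zero* if it takes both signs in every neighborhood of some planar general-position configuration.

**Lemma 4.** *If a Laman graph $K$ contains $12$ and $\Delta_K$ does not cross zero, then $K$ is decomposable.*

*Proof.* We use induction and Lemma 3(a). Unless $K$ is one edge, some $u\notin\{1,2\}$ has degree two or three. If its neighbors are $a,b$, then $\Delta_K=\pm[uab]\Delta_{K-u}$ and induction applies.

Suppose its neighbors are $a,b,c$. Write $p_u=\alpha p_a+\beta p_b+\gamma p_c$ with $\alpha+\beta+\gamma=1$. Let $D_{ab}$ be the determinant for $K-u$ with the row $r_{ab}$ appended, and define $D_{bc},D_{ca}$ likewise. The identity
$$\alpha r_{ua}+\beta r_{ub}+\gamma r_{uc}=\alpha\beta r_{ab}+\beta\gamma r_{bc}+\gamma\alpha r_{ca}$$
gives
$$\Delta_K=\pm[abc]\,(\alpha\beta D_{ab}+\beta\gamma D_{bc}+\gamma\alpha D_{ca}).$$
Fix all points except $p_u$ generically. If all three $D$'s are nonzero, $\Delta_K$ changes sign across a nondegenerate real conic, and so crosses zero. We may therefore assume $D_{ab}=0$. Then $ab$ is linked in $K-u$, and
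$$\Delta_K=\pm[uab]\,(\beta D_{bc}+\alpha D_{ca}).$$
The last factor changes sign across a line through $p_c$. Since $\Delta_K$ does not cross zero, this line contains another fixed point $p_z$. Evaluating the last factor at $p_u=p_a$ yields the polynomial identity
$$D_{ca}[uab][ucz]=\pm\Delta_K[acz].$$
The same identity holds with $a,b$ exchanged, so we may assume $a\neq z$.

It follows that $K'=K-u+ca$ is Laman and that $D_{ca}$ does not cross zero. By induction $K'$ is decomposable. Since $[acz]$ divides $D_{ca}$, Lemma 1 shows that $az$ and $cz$ are linked in $K-u$. Symmetrically, so is $bz$ if $b\ne z$.

By Lemma 3 applied to $K'$, the completion of $K-u$ contains all its linked pairs. The completion of $K$ thus contains $uz$, either because $z=b$ or by completing $\{u,a,b,z\}$. It next contains $ac$, by completing $\{u,z,a,c\}$. It therefore contains $K'$ and is complete. ∎

### 2.4 Useful matroid results

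We use two classical theorems (see Schrijver, 2003).

- *Edmonds' theorem.* The largest common independent set of two matroids on $F$, with rank functions $r_1,r_2$, has size $\min_{R\subseteq F}\big(r_1(F\setminus R)+r_2(R)\big)$.
- *Rado's theorem.* Let $F_i$ be disjoint subsets of a matroid. An independent set with $b_i$ elements in each $F_i$ exists if and only if $\operatorname{rank}\bigcup_{i\in T}F_i\ge\sum_{i\in T}b_i$ for all $T$.

## 3. Notion of strong bearing equivalence

Give each arc $i\to j$ a weight $w_{ij}>0$. Opposite arcs need not have equal weights. The bearing Laplacian is defined by
$$(L_Bx)_i=\sum_{j:\,i\to j}w_{ij}P_{ij}(x_i-x_j).$$
The formation is *bearing equivalent* if every null vector of $L_B$ is trivial. The null space of the bearing rigidity matrix lies between the trivial vectors and $\operatorname{Null}(L_B)$. For unit weights, this is therefore the definition of Sun et al. (2023).

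**Definition 2.** A graph is *strongly bearing equivalent in $\mathbb R^d$* if it is bearing equivalent at every general-position configuration in $\mathbb R^d$, for all positive weights.

For an LFF graph, the equation of vertex 2 says that $x$ agrees on $\{1,2\}$ with a unique trivial vector. Hence bearing equivalence means $\det L\ne0$, where $L$ is the principal block of $L_B$ on the followers.

### 3.1 A useful formula for $\det L$

In the plane each $P_{ij}$ has rank one. The Cauchy–Binet formula, with rows and brackets ordered consistently, gives
$$\det L=\sum_{\text{selections }H}g_H(p)\prod_{\substack{i\to j\in H\\ i\ne2}}\frac{w_{ij}}{\|p_i-p_j\|^2},\qquad g_H=\Delta_H\prod_{i\ge3}[\tau_i(H)].\tag{1}$$
Here $\Delta_H\not\equiv0$ exactly when $H$ is a Laman graph, in which case we call $H$ *rigid*. The apex triples of a rigid selection are distinct. An acyclic selection is rigid and has $g_H=\prod_i[\tau_i(H)]^2$.

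### 3.2 A sufficient condition

**Lemma 5.** *Let $F$ be a set of arcs with tails in $S$, whose arcs inside $S$ form a bidirected spanning tree of $S$. Suppose $x$ vanishes at all heads outside $S$, and $\sum_{j:\,i\to j\in F}w_{ij}P_{ij}(x_i-x_j)=0$ for all $i\in S$. Then $P_{ij}(x_i-x_j)=0$ on every arc of $F$.*

*Proof.* Choose $c_i>0$ with $c_iw_{ij}=c_jw_{ji}$ along the tree. Multiply equation $i$ by $c_ix_i^{\mathrm T}$ and sum. The result is a combination of the terms $\|P_{ij}(x_i-x_j)\|^2$ with positive coefficients. ∎

**Proposition 1.** *Let $d\ge2$, let the weights be positive, and let adjacent agents have distinct positions. Suppose the arcs with tails in a set $D$ contain no long cycle, and contain an acyclic subset with two non-collinear outgoing arcs at every vertex of $D$. Then the principal block of $L_B$ on $D$ is nonsingular. If $D$ is the set of followers of an LFF graph, the formation is bearing equivalent.*

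*Proof.* Extend a null vector by zero outside $D$. Treat the strong components of $D$ one at a time, sinks first. In each component, Lemma 5 gives $P_{ij}(x_i-x_j)=0$ on all outgoing arcs. Following the acyclic subset, each $x_i$ is then parallel to two independent directions, and so is zero. ∎

For acyclic graphs and unit weights, this is Theorem 3 of Sun et al. (2023).

## 4. Strong bearing equivalence in the plane

### 4.1 Conditions for strong bearing equivalence

We mark unordered pairs of vertices, starting with the pair $12$. An arc is marked when its pair is marked. Apply the following rules, in any order, until nothing changes.

- **R1.** If five of the six pairs on four vertices are marked, mark the sixth.
- **R2.** If a vertex has at most two unmarked outgoing arcs, mark them.
- **R3.** Let $X$ be a maximal clique of marked pairs with $|X|\ge2$, and let $S$ be disjoint from $X$. Suppose all unmarked arcs with tails in $S$ end in $S\cup X$, and those inside $S$ form a bidirected spanning tree of $S$. Mark all arcs with tails in $S$.

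Rule R2 resembles zero forcing in strong structural controllability (Trefois and Delvenne, 2015).

The process runs in polynomial time. Once R1 is exhausted, each marked pair lies in a unique maximal clique $X$. The candidates for $S$ are the sink strong components of the unmarked arcs after deletion of $X$.

**Theorem 1.** *An LFF graph is strongly bearing equivalent in $\mathbb R^2$ if and only if the process marks every pair.*

*Proof of sufficiency.* Let $L_Bx=0$. We show inductively that $r_{ij}(x)=0$ on marked pairs. By general position, this makes $x$ trivial on every marked clique.

In R1, $x$ is trivial on two triangles with a common edge, and hence on their union. In R2, the equation of the vertex is a combination of at most two independent normal vectors, so each coefficient vanishes. In R3, subtract the trivial vector that agrees with $x$ on $X$, and apply Lemma 5 to the unmarked arcs. If all pairs are marked, $x$ is trivial. ∎

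### 4.2 Proof of necessity

Assume strong bearing equivalence. By (1), there is a rigid selection $H_0$. Concentrating the weights on a selection $H$ gives $\det L$ the sign of $g_H$ at any given configuration where $g_H\ne0$. The intermediate value theorem therefore shows that no $g_H$ crosses zero, and that $g_Hg_{H'}\ge0$ for all $H,H'$.

By Lemma 4, every rigid selection is decomposable. By Lemma 3(b), for rigid $H,H'$ the polynomial $g_Hg_{H'}$ is a constant times a product of brackets. Since it is nonnegative, every exponent is even. Thus:

> **(P)** For each triple $\tau$, the parity of $\mathbf 1[\tau\text{ is a hinge triple of }H]+\mathbf 1[\tau\text{ is an apex triple of }H]$ is the same for all rigid selections $H$.

Let $Z$ be the set of marked pairs, and $M$ the set of followers whose outgoing arcs are all marked. Throughout the process,
$$\operatorname{rank}Z\le1+2|M|.$$
Indeed, R1 preserves rank. An effective use of R2 adds a vertex to $M$ and at most two to the rank. An effective use of R3 adds $S$ to $M$ and at most $2|S|$ to the rank.

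Consider the final state. Let $B$ consist of the arcs of $H_0$ with tails in $M\cup\{2\}$. Then $B$ is a basis of $Z$. By Lemma 3, $Z$ is exactly the set of pairs linked in $B$. In particular, the maximal tight sets of $B$ are maximal marked cliques.

Let $U$ be the set of followers outside $M$. If $U$ is empty, every pair is marked. We assume $U\ne\emptyset$ and show that R3 still applies, a contradiction.

For $T\subseteq U$, let $F(T)$ be the set of unmarked arcs with tails in $T$. Put $\rho(E)=\operatorname{rank}(B\cup E)-|B|$. The selection $H_0$ gives $\rho(F(T))\ge2|T|$, with equality for $T=U$. Choose a minimal nonempty $S\subseteq U$ with equality, and put $F=F(S)$. Then
$$\rho(F)=2|S|,\qquad \rho(F(T))\ge2|T|+1\quad(\emptyset\ne T\subsetneq S).\tag{2}$$
Every $e\in F$ has $\rho(e)=1$. Since R2 does not apply, every vertex of $S$ has at least three outgoing arcs in $F$.

A *choice* is a set $I\subseteq F$ with two outgoing arcs at each vertex of $S$ and $\rho(I)=2|S|$. Then $B\cup I$ is a basis of $B\cup F$. Replacing the arcs of $H_0$ with tails in $S$ by $I$ gives a rigid selection $H_I$. **Every arc $e\in F$ belongs to a choice.** This follows from (2) and Rado's theorem, after contracting $e$ and reducing the demand at its tail to one.

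**Step 1: parity for choices.** Call $\tau$ *odd* if it is a hinge triple of $B\cup I$ or an apex triple of $I$, but not both. We claim that this does not depend on $I$.

If the three pairs of $\tau$ are linked in $B\cup F$, then $\tau$ lies in a tight set of $B\cup I$. It is then a hinge triple of $B\cup I$ exactly when it is one of $H_I$, and (P) applies.

Otherwise $\tau$ is a hinge triple of no $B\cup I$. By Lemma 2(a), all these sets have the same row space at $q_\tau$, namely that of $B\cup F$. Whether $\tau$ is a hinge triple of $H_I$ is thus independent of $I$, and (P) applies again.

**Step 2: if $\tau$ is odd and is not a hinge triple of $B$, then $B\cup F$ drops at $q_\tau$.** The set $B$ is independent at $q_\tau$. Let $\rho_\tau$ be the analogue of $\rho$ there. Define a second matroid on $F$ by allowing at most two arcs at each tail, but not two that both lie inside $\tau$.

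A common independent set of size $2|S|$ would be a choice for which $\tau$ is neither a hinge nor an apex triple. None exists, so Edmonds' theorem gives $R\subseteq F$ with $\rho_\tau(F\setminus R)+r_2(R)<2|S|$.

Let $T$ be the set of vertices of $S$ at which $R$ has rank at most one in the second matroid. Let $R_\tau$ consist of the arcs of $R\cap F(T)$ inside $\tau$, and let $t$ be the number of their tails. These tails have no other arc in $R$, and every other vertex of $T$ has at most one. Hence $E=F(T)\setminus R_\tau$ satisfies
$$\rho_\tau(E)\le2|T|-t-1.$$
In particular $T\ne\emptyset$.

Suppose $B\cup E$ drops. By Lemma 2(b), adding $R_\tau$ changes neither rank, and $\rho(F(T))\le2|T|$. Thus $T=S$, and $B\cup F$ drops.

Suppose it does not drop. Then adding $R_\tau$ raises the generic rank by at least $t+1$ and at most $\min(2t,3)$. This forces $t\in\{1,2\}$, $T=S$ and $\rho(E)=2|S|-t-1$.

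- If $t=1$, with tail $i$, then $E$ contains $F(S-i)$ and an arc of $i$. This contradicts (2) when $|S|>1$, and contradicts $\rho(E)=0$ when $|S|=1$.
- If $t=2$, then $\rho_\tau(F)\le2|S|-1$, because a collinear triangle has rank two. So $B\cup F$ drops.

**Step 3: three kinds of hinge triples.** Every apex triple $\tau$ of $I$ is a hinge triple of $B\cup I$. Otherwise Step 2 would apply although $B\cup I$ is independent at $q_\tau$. It is not a hinge triple of $B$, since it contains unmarked pairs.

The hinge triples of $B\cup I$ therefore split into the hinge triples of $B$, the apex triples of $I$, and the remaining ones, which we call *extra*. The extra triples are the odd triples that are not hinge triples of $B$, so they do not depend on $I$. By Step 2 and Lemma 2(b), no circuit of $B\cup F$ contains an extra triple.

**Step 4: $S$ is attached to one clique.** Fix a choice $I$, and a maximal tight set of $B\cup I$ containing an apex triple. By Step 3, a vertex with one arc of $I$ in this set has both in it. Lemma 3(c) gives $i\in S$ whose two out-neighbors in $I$ are linked in $B$. They lie in a maximal tight set $X$ of $B$, and $i\notin X$.

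The set $X+i$ is tight in $B\cup I$ and, by Lemma 3(b), contains no extra triple. Extend it to a set $W$ maximal with these two properties.

Let $W'$ be the vertex set of a fundamental circuit of the basis $B\cup I$, and suppose $|W\cap W'|\ge2$. Since
$$|W\cup W'|-2=(|W|-2)+(|W'|-2)-(|W\cap W'|-2),$$
Lemma 3(b) shows that every hinge triple in $W\cup W'$ lies in $W$ or in $W'$. None is extra, so $W'\subseteq W$. The matroid on $B\cup F$ is therefore the direct sum of its edges inside $W$ and its other edges. Consequently $W$ is tight for every choice $I'$.

Let $X_1,\dots,X_c$ be the maximal tight sets of $B[W]$, one of which is $X$. Let $s_1$ and $s_2$ count the vertices with exactly one and exactly two outgoing arcs of $I'$ inside $W$. Counting edges and hinge triples gives
$$2|W|-3=\sum_t(2|X_t|-3)+s_1+2s_2,\qquad |W|-2=\sum_t(|X_t|-2)+s_2.$$
Hence $c+s_1=1$. So $c=1$, $s_1=0$ and $s_2=|W\setminus X|$.

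Order these $s_2$ vertices by Lemma 3(c). Inductively, each has both out-neighbors in the tight set formed by $X$ and its predecessors. By independence, it is not itself in that set. These vertices are therefore exactly $W\setminus X$, and their arcs in $I'$ are acyclic.

Since every arc belongs to a choice, $F(W\setminus X)$ lies inside $W$. Thus $\rho(F(W\setminus X))\le2|W\setminus X|$, and (2) gives $S=W\setminus X$. We conclude that $S\cap X=\emptyset$, all arcs of $F$ end in $S\cup X$, and every choice is acyclic. Conversely, any acyclic subset of $F$ with two outgoing arcs at each vertex of $S$ is a choice, since it attaches vertices of degree two successively to $X$.

**Step 5: exchanging arcs.** Call $e=(i\to l)\in F$ *blocked* by $I$ if $I$ contains a path from $l$ to $i$ but not the arc $l\to i$. We show that this never happens.

Suppose $e$ is blocked, and let $Y\subseteq S\cup X$ be the vertex set of its fundamental circuit. No arc of $I$ leaving $i$ lies in $Y$, since exchanging it for $e$ would give a cyclic choice. If $Y$ met $X$, it would therefore span at most $2|Y|-4$ edges. So $Y\subseteq S$.

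In $I[Y]$, the vertex $i$ has out-degree zero, one vertex $m$ has out-degree one, and all others have out-degree two. Acyclicity forces $m\to i$, so $l\ne m$. After any one arc is deleted, $l$ still reaches $i$. Otherwise the set $A\subseteq Y-i$ reachable from $l$ would have at least two vertices and span at least $2|A|-2$ arcs.

Take a choice $I^*$ containing $e$. Transform $I$ into $I^*$ one arc at a time, treating each vertex after its out-neighbors in $I^*$. New arcs end in $X$ or at vertices already treated, so every intermediate set is acyclic and is a choice. The arc $l\to i$ is never added. By the preceding paragraph, $e$ stays blocked at each step. This contradicts the acyclicity of $I^*$.

It follows that **if neither $u\to v\in F$ nor its reverse belongs to a choice, then $u\to v$ can replace either outgoing arc of $u$ in that choice.**

**Step 6: $F$ has no long cycle.** Suppose $Q$ is one. Take a choice $I$ maximizing $|I\cap Q|$, and order the vertices so that its arcs point backward. Let $z_0$ be the last vertex of $Q$, and $z_{-1}$ its predecessor on $Q$. Then $z_{-1}\to z_0\notin I$. By Step 5 and maximality, $z_0\to z_{-1}\in I$.

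Starting at $z_0$, choose arcs $z_t\to z_{t+1}$ in $F\setminus I$, continuing as long as the reverse arc belongs to $I$. While this continues, the vertices increase in the order. We therefore reach an arc $z_r\to z_{r+1}$ whose reverse is not in $I$.

For $t=r,\dots,0$, use Step 5 to replace $z_t\to z_{t-1}$ by $z_t\to z_{t+1}$. No arc of $Q$ is lost, since $z_1,\dots,z_r\notin Q$ and $Q$ is long. We can now insert $z_{-1}\to z_0$, contradicting maximality.

A sink strong component of $F$ restricted to $S$ is thus a bidirected tree. Rule R3 applies to it and $X$, which is the required contradiction. ∎

## 5. Strong bearing equivalence in higher dimensions

**Theorem 2.** *Let $d\ge3$. An LFF graph is strongly bearing equivalent in $\mathbb R^d$ if and only if it has an acyclic selection and no long directed cycle.*

To test the first condition, start from $\{1,2\}$ and repeatedly add a follower with two out-neighbors already present. The second says that every strong component is a bidirected tree.

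*Proof.* Sufficiency follows from Proposition 1. Assume strong bearing equivalence.

**Step 1: an acyclic selection.** Collinearity of a triple has codimension $d-1\ge2$, so the general-position configurations form a connected set. Thus $\det L$ has a constant sign. At a planar configuration,
$$\det L=\det L^{(2)}\,(\det\Lambda)^{d-2},$$
where $L^{(2)}$ is the planar matrix and $\Lambda$ is the follower block of the scalar Laplacian. The determinant of $\Lambda$ is nonzero, and it is positive by the matrix-tree theorem.

By (1), some selection $H$ is rigid, and $g_H$ has weakly the same sign as $\det L$ everywhere. By Lemma 4, $H$ is decomposable. Every bracket has even exponent in $g_H$, so every apex triple is a hinge triple. Lemma 3(c), with all followers as owners, shows that $H$ is acyclic. Then $g_H\ge0$, and by continuity
$$\det L\ge0\quad\text{for all nonnegative weights and all configurations of distinct points.}\tag{3}$$

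**Step 2: two paths.** Suppose there is a long cycle. Order the vertices, starting with $1,2$, so that the arcs of $H$ point backward. Choose a long cycle whose last vertex $l$ is as early as possible. It consists of $i\to l\to k$ and a path $\pi$ from $k$ to $i$, where $k\ne i$. By the choice of $l$, the graph $G_1=H\cup\pi$ has no long cycle.

Let $D$ consist of the vertices before $l$, other than $i$, that reach $i$ in $G_1$. Call the vertices before $l$ outside $D+i$ *static*. Arcs of $H$ from static vertices end at static vertices.

We find a static vertex $a$ with $i\to a\in H$, and a path $\pi'$ in $G_1$ from $k$ through $D$ to a static vertex $c\ne a$. Since followers have two arcs in $H$, a walk along $H$ from a follower to $\{1,2\}$ can avoid any one other vertex.

- If both out-neighbors of $i$ in $H$ are static, follow $H$ from $k$, avoiding $i$, to the first static vertex $c$. Then choose $a\ne c$.
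- Otherwise an out-neighbor $b$ lies in $D$. Since $G_1$ has no long cycle, $b\to i$ is the last arc of $\pi$. The other out-neighbor $a$ is therefore static. Follow $\pi$ to $b$, then follow $H$, avoiding $a$, to the first static vertex $c$. This walk avoids $i$, because $b$ precedes $i$.

By shortcutting, we may assume that $\pi'$ never returns to $\pi$ after leaving it. Then at most two arcs of $\pi\cup\pi'$ leave any vertex.

Choose an acyclic $H'\subseteq G_1$, consisting of two outgoing arcs at each vertex of $D$, with as many arcs of $\pi\cup\pi'$ as possible. Every arc of $\pi\cup\pi'$ lies in $H'$ or has its reverse in $H'$. Otherwise it could be exchanged into $H'$ without creating a cycle, increasing the overlap.

Give arbitrary positive weights to $E'=H'\cup\pi\cup\pi'$, and weight zero to the other arcs with tails in $D$. Place the vertices before $l$ in general position. Set $x=0$ at static vertices and $x_i=p_i-p_a$. By Proposition 1, the equations $(L_Bx)_u=0$, $u\in D$, determine $x$ on $D$.

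**Step 3: a consequence of (3).** We claim that
$$x_k\in\operatorname{span}\{p_i-p_a,\;p_k-p_a\}.\tag{4}$$
Choose $l\to j\in H$ with $j\ne k$. Put $w_{ia}=w_{lk}=1$, $w_{il}=\varepsilon$ and $w_{lj}=\delta$, where $\varepsilon,\delta>0$. At static followers and at vertices after $l$, give weight one to the arcs of $H$. All remaining follower weights are zero.

For $p_l$ off the line $p_jp_k$, the equation of $l$ determines $x_l$ as the minimizer of
$$\|P_{lk}(y-x_k)\|^2+\delta\|P_{lj}(y-x_j)\|^2.\tag{5}$$
The principal block of $L$ obtained by deleting $i$ is block triangular. Its diagonal blocks are the block on $D$ and positive definite matrices. The sign of its determinant is therefore independent of $p_l$. The Schur complement at $i$ is a perturbation of $P_{ia}$, and its determinant is
$$\varepsilon\,\phi(p_l)/\|x_i\|^2+O(\varepsilon^2),\qquad \phi(p_l)=(P_{il}x_i)^{\mathrm T}(x_i-x_l).$$
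By (3), $\phi$ does not change sign.

Place $p_l$ at a generic point of the line $p_ip_a$. This point is off the line $p_jp_k$, and $P_{il}x_i=0$ there. Hence both $\phi$ and its derivative vanish. The derivative of $P_{il}x_i$ with respect to $p_l$ has image $x_i^\perp$, so $x_l\in\operatorname{span}\{x_i\}$.

Taking $y=x_k$ in (5) gives $\|P_{lk}(x_l-x_k)\|^2\le\delta\|x_k-x_j\|^2$. Letting $\delta\to0$ shows that $x_k\in\operatorname{span}\{x_i,p_l-p_k\}$, which is (4).

**Step 4: lifting a planar configuration.** Take a planar general-position configuration $\bar p$. Lift it to $p_v=(\bar p_v,s\eta_v,0,\dots,0)$, where $\eta_i=\eta_a=\eta_k=0$ and the other heights are arbitrary.

At $s=0$, the planar equations $r_e(x)=0$, $e\in H'$, can be solved successively along $H'$. Their solution satisfies $r_e(x)=0$ on all of $E'$. It is therefore the vector $x$ of Step 2, whatever the weights. Write $x_u-x_v=\lambda_{uv}(\bar p_u-\bar p_v)$ on $E'$.

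Let $\xi_v$ be the derivative at $s=0$ of the third coordinate of $x_v$. It vanishes at $i$ and at static vertices, and (4) gives $\xi_k=0$. Differentiating the equations on $D$ yields
$$\sum_{v:\,u\to v\in E'}w_{uv}\big(\xi_u-\xi_v-\lambda_{uv}(\eta_u-\eta_v)\big)=0,\qquad u\in D.$$
At vertices of $\pi$, let the weights of all arcs outside $\pi$ tend to zero. The limiting scalar system is nonsingular, because every vertex still has a path leaving $D$. Summing its equations along $\pi$ gives
$$\sum_{u\to v\in\pi}\lambda_{uv}(\eta_u-\eta_v)=0.$$
The same argument applies to $\pi'$.

The heights of the inner vertices are arbitrary, so $\lambda$ is constant along each path. The height $\eta_c$ is also arbitrary, so $\lambda=0$ along $\pi'$. Thus $x_k=x_c=0$ at $s=0$. Along $\pi$ we now find that $\bar p_i-\bar p_a=x_i-x_k$ is a multiple of $\bar p_i-\bar p_k$. This contradicts general position. ∎

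## 6. Bearing equivalence with unit weights

### 6.1 Conditions and complexity

If a graph has only one selection, Step 1 of the last proof does not need to vary the weights. Together with Proposition 1, this gives a converse of the LFF theorem.

**Corollary 1.** *Let $d\ge3$, and let every follower of an LFF graph have exactly two outgoing arcs. With unit weights, the graph is bearing equivalent at every general-position configuration in $\mathbb R^d$ if and only if it is acyclic.*

For general out-degrees the unit-weight problem is hard. Recall that $\forall\mathbb R$ is the class of problems reducible in polynomial time to deciding universal sentences over the reals. It contains coNP, and deciding that an integer polynomial of degree at most four has no real zero is complete for it (see Schaefer, Cardinal and Miltzow, 2024). That survey also records the $\forall\mathbb R$-completeness of rigidity of a given linkage, which is a different problem from the one below.

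**Theorem 3.** *Fix $d\ge2$. It is $\forall\mathbb R$-complete to decide whether an LFF graph with unit weights is bearing equivalent at every general-position configuration in $\mathbb R^d$.*

The proof uses the correspondence between planar rigidity and lines in space (cf. Raz, 2017), and an encoding of arithmetic in the style of von Staudt.

*Proof.* Membership follows by quantifying universally over $p$, a null vector of $L$, and the reciprocals of the squared edge lengths.

**From formations to lines.** Let $K$ be an undirected graph of minimum degree at least two, with an edge labelled $12$. Direct that edge toward 1, the other edges at 1 or 2 toward these vertices, and all remaining edges both ways. For this LFF graph, with $x_1=x_2=0$,
$$x^{\mathrm T}Lx=\sum_{ij\in K}\|P_{ij}(x_i-x_j)\|^2.$$
Equivalence therefore fails exactly when a nontrivial $x$ has $x_i-x_j\in\operatorname{span}\{p_i-p_j\}$ on every edge. By inclusion and generic projection, this occurs at some general-position configuration in $\mathbb R^d$ exactly when it does in the plane.

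Associate with $v$ the line $\{(x_v+tp_v,t):t\in\mathbb R\}$. Adjacent vertices give intersecting lines, and $x$ is trivial exactly when all lines are concurrent. We obtain a *representation* of $K$: distinct lines in $\mathbb{RP}^3$, with adjacent lines meeting, no three coplanar, and not all concurrent.

Conversely, a generic plane meets the lines of a representation in points in general position. Sending this plane to infinity and choosing generic coordinates recovers such a pair $(p,x)$. It remains to encode the existence of a real zero by the existence of a representation.

**From equations to projectivities.** In the given polynomial equation, replace each variable by a difference of two variables. Move negative terms to the other side, and add 1 to both sides. Build both sides from 1 and the variables by additions and multiplications. This gives a system of polynomial size, with equations $y+y'=y''$ and $yy'=y''$ and one variable fixed to 1. It has a positive solution if the polynomial has a real zero, and no real solution otherwise.

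Use symbols $\infty,0,-1$, and symbols $y,\bar y$ for each variable, including 1. They denote points of a projective line. Write $(a_1,\dots,a_4)\sim(b_1,\dots,b_4)$ if each quadruple consists of distinct points and a projectivity maps the first to the second. Impose
$$\begin{aligned}
(\infty,0,-1,1)&\sim(0,\infty,-1,1),\\
(\infty,0,-1,1)&\sim(\infty,0,\bar y,y)&&\text{for each variable }y,\\
(\infty,0,y,y'')&\sim(\infty,y'',y',0)&&\text{for each equation }y+y'=y'',\\
(\infty,0,-1,y)&\sim(\infty,0,\bar y',y'')&&\text{for each equation }yy'=y''.
\end{aligned}$$
In the coordinate fixed by $\infty,0,-1$, these constraints force the symbol 1 to equal one, force $\bar y=-y$, and force the equations. Every positive solution satisfies them.

**The graph.** Take a vertex $\ell$ and, for each symbol $a$, a neighbor $m_a$ of $\ell$. For each constraint, put $k_0=k_4=\ell$ and add new vertices $k_1,k_2,k_3$, $h_s$ and $t_{rs}$, where $1\le r,s\le4$. Join $t_{rs}$ to $k_{s-1},k_s,h_s$. For each $r$, add the path
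$$m_{a_r},\,t_{r1},\,t_{r2},\,t_{r3},\,t_{r4},\,m_{b_r}.$$
For fixed $s$, call the complete bipartite graph between $\{k_{s-1},k_s,h_s\}$ and $\{t_{1s},\dots,t_{4s}\}$ a *grid*.

**A representation gives a solution.** The lines of each triangle of the graph are concurrent, since they are not coplanar. If two lines on the same side of a grid meet at $O$, the same reason forces the whole grid through $O$. The triangles then force all grids of that constraint, and its lines $m_a$, through $O$. These include $m_\infty$ and $m_0$, which occur in the first quadruple of every constraint. All lines would therefore pass through $O$, which is excluded.

Hence each side of each grid consists of pairwise skew lines. The transversals of $k_{s-1},k_s,h_s$ define a projectivity $k_{s-1}\to k_s$, and the lines $t_{rs}$ give four distinct corresponding pairs. Composing these projectivities shows that the points $\ell\cap m_a$ satisfy all constraints.

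**A positive solution gives a representation.** Mark the points of the solution on a line $\ell$. For each constraint, choose generic lines $k_1,k_2,k_3$, and mark on each a generic projective copy of its quadruple. Call these lines and $\ell$ *axes*. Let $t_{rs}$ join the $r$th points on $k_{s-1}$ and $k_s$, using $a_r$ on $k_0$ and $b_r$ on $k_4$.

By genericity, four distinct marked points with at most two on each axis are not coplanar. Thus two of the lines constructed so far are skew unless they share a marked point, and three through one marked point are not coplanar. These lines also form no triangle. Indeed, axes are disjoint, the graph of consecutive axes is bipartite, and a marked point is joined to any other axis by at most one line. So no three of them are coplanar.

The lines $t_{1s},\dots,t_{4s}$ join corresponding points of a projectivity between skew lines, so they lie in a regulus. Choose each $h_s$ in the opposite regulus, and each $m_a$ through its marked point. Making these choices successively, we can avoid the earlier lines and the finitely many planes spanned by pairs of them. This gives a representation, since $\ell$ and $k_1$ are skew.

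The resulting LFF graph is therefore bearing equivalent at all general-position configurations exactly when the polynomial has no real zero. ∎

### 6.2 Examples

Consider the LFF graph with follower arcs
$$3\to1,\quad3\to4,\quad4\to1,\quad4\to5,\quad5\to2,\quad5\to3.$$
Rule R2 marks all arcs, and R1 then marks $15$, $23$ and $24$. The graph is strongly bearing equivalent in the plane. Since it contains a cycle, Corollary 1 gives a general-position configuration in $\mathbb R^3$ at which it fails with unit weights. This is consistent with the dimensional invariance in Sun et al. (2023), which concerns embedding one fixed configuration in a larger space.

Next, let at least three followers each sense 1 and 2, and join them by a bidirected path. By Proposition 1, this graph is strongly bearing equivalent in every dimension. Close the path into a bidirected ring. By Theorems 1 and 2, strong bearing equivalence is lost in every dimension. With unit weights, however, $L$ remains positive definite in general position. The two notions are therefore different.

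## 7. Conclusion

We have characterized the LFF graphs, with cycles allowed, that are bearing equivalent for all positive weights and all configurations without collinear triples. The planar condition is given by three marking rules. In higher dimensions, the graph must have an acyclic selection and its strong components must be bidirected trees. For unit weights, no polynomial-time characterization exists unless $\mathrm P=\forall\mathbb R$. Graphs without a leader and a first follower are not covered by these characterizations and are left for future work.
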